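\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}

\begin{document}

\title{On Markov processes with given marginals and increment controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix $1<p<\infty$ and $1/p<h\le1$, and let $X_t$, $t\in[0,1]$, be a real process in $L^p$, adapted to a filtration $\{\F_t\}$. In \cite{Liu}, X.~Liu estimated the supremum of $X$ from its marginals under the condition
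\begin{equation}\label{C}
\big\|\E(X_t|\F_s)-X_s\big\|_p\le A|t-s|^h,\qquad 0\le s<t\le1,
\end{equation}
which covers both martingales and processes satisfying Kolmogorov's condition
\begin{equation}\label{K}
\|X_t-X_s\|_p\le A|t-s|^h,\qquad 0\le s<t\le1.
\end{equation}
By Kellerer's theorem, every real martingale has the one-dimensional marginals of a Markov martingale. We ask whether, in the same way, $X$ can be replaced by a Markov process with the same marginals which satisfies the same condition, with the same $p$ and $h$ and possibly a larger $A$.

We answer this for all $p$ and $h$ as above. For (\ref{K}), the replacement is always possible if and only if $h>1/2$ (Theorems \ref{T1} and \ref{T2}). In fact, there is a process with
\[
|X_t-X_s|\le|t-s|^{1/2},\qquad s,t\in[0,1],
\]
whose marginals are not those of any continuous Markov process. For (\ref{C}), the replacement is always possible if and only if $h=1$ (Theorem \ref{T3}). When $h<1$, it can fail even for the sum of a bounded martingale and a process satisfying (\ref{K}).
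\end{abstract}

\section{A Kellerer type theorem for exponents above $1/2$}

All processes are real valued. The Markov property means the ordinary one, at deterministic times, and transitions may depend on time. A \emph{Markov copy} of $X$ is a Markov process $Y$ such that $Y_t$ and $X_t$ have the same law for each $t$. For a Markov copy, (\ref{C}) refers to its own filtration. By Jensen's inequality, this is implied by (\ref{C}) in any larger filtration.

Let $\mu_t$ be the law of $X_t$, let $q_t$ be its quantile function, and let $U$ be uniform on $(0,1)$. The \emph{quantile coupling} $(q_s(U),q_t(U))$ minimizes the $L^p$ distance among couplings of $\mu_s$ and $\mu_t$. Hence (\ref{K}) implies
\begin{equation}\label{W}
\|q_t-q_s\|_p\le A|t-s|^h,\qquad s,t\in[0,1].
\end{equation}
The process $q_t(U)$ is Markov if the $\mu_t$ have no atoms, but not in general. For a finite set $S\subseteq[0,1]$, the \emph{quantile chain} on $S$ is the Markov chain whose consecutive pairs are quantile couplings. In \cite{BJ1}, Theorem A, C.~Boubel and N.~Juillet proved that every family $(\mu_t)$ is the family of marginals of a Markov process $Y$ such that the law of each pair $(Y_s,Y_t)$ is a weak limit of the corresponding laws for quantile chains. It is called the \emph{Markov-quantile process}. In \cite{BJ2} they showed that it has absolutely continuous paths and minimal energy when $(\mu_t)$ is a curve of finite energy in the $2$-Wasserstein space. H\"older curves as in (\ref{W}) were lifted to continuous processes by E.~Abedi (\cite{Abe}, Corollary 1.7), with no Markov requirement.

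For $h=1$, the increments of a quantile chain are bounded by adding up its steps. For $h<1$ this sum need not stay bounded as $S$ is refined, and cancellations have to be found.

\begin{defn}
Let $\I$ be a family of disjoint open subintervals of $(0,1)$. The \emph{averaging} $Q_\I$ is the operator which replaces a function by its mean on each $I\in\I$ and leaves it unchanged elsewhere. A \emph{word} is a finite, possibly empty, product $P$ of averagings. The \emph{pair} of $P$ is a pair $(U,U')$ of uniform variables with $\E f(U)g(U')=\langle f,Pg\rangle$, where the bracket is that of $L^2(0,1)$. For $q\in L^p(0,1)$, we put
\[
d_q(P)=\|q(U')-q(U)\|_p .
\]
\end{defn}

Averagings are self-adjoint Markov operators which preserve the class of nondecreasing functions. The adjoint $P^*$ of a word is the reversed word. By the triangle inequality,
\begin{equation}\label{tri}
d_q(P_1P_2)\le d_q(P_1)+d_q(P_2),\qquad |d_q(P)-d_{q'}(P)|\le2\|q-q'\|_p .
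\end{equation}
Let $Q_t$ be the conditional expectation given $q_t$, that is, the averaging over the maximal open intervals on which $q_t$ is constant. For $0\le s<t\le1$ put
\[
P^S_{s,t}=\prod_{u\in S\cap(s,t]}Q_u,
\]
with $u$ increasing from left to right. If $s<t$ are consecutive in $S$, the transition operator $R$ of the quantile chain satisfies $(Rg)\circ q_s=Q_s(g\circ q_t)$. By iteration, for all $s<t$ in $S$ the values of the chain at $s$ and $t$ have the joint law of $(q_s(U),q_t(U'))$, where $(U,U')$ is the pair of $P^S_{s,t}$.

The first lemma is a form of the monotonicity on which the construction in \cite{BJ1} rests.

\begin{lem}\label{mono}
Let $q\in L^p(0,1)$ be nondecreasing. If $\tilde P$ is obtained from the word $P$ by inserting averagings at arbitrary places, then $d_q(P)\le d_q(\tilde P)$.
\end{lem}

\begin{proof}
It is enough to treat $P=P_1P_2$ and $\tilde P=P_1QP_2$. For bounded nondecreasing $f$ and $g$, Chebyshev's association inequality on each interval of $Q$ gives $\langle f,Qg\rangle\le\langle f,g\rangle$. Applying this to $P_1^*f$ and $P_2g$, we get $\langle f,\tilde Pg\rangle\le\langle f,Pg\rangle$. Take for $f$ and $g$ the indicators of $\{q>x\}$ and $\{q>y\}$, in either order. We see that the insertion can only increase
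\[
\Pp\big(q(U)\le x,\ q(U')>y\big)+\Pp\big(q(U')\le x,\ q(U)>y\big).
\]
The integral of this quantity against $p(p-1)(y-x)^{p-2}\,dx\,dy$ over $\{x<y\}$ is $d_q(P)^p$.
\end{proof}

Put $\rho=\min(p,2)$. By Burkholder's inequality, there is a constant $\beta_p$, with $\beta_2=1$, such that martingale differences satisfy $\|\sum\xi_j\|_p\le\beta_p(\sum\|\xi_j\|_p^\rho)^{1/\rho}$. We now use the forward-backward martingale decomposition of T.~Lyons and W.~Zheng \cite{LZ}; see \cite{NPSS} for its use with reversible chains. Words are not reversible, but Lemma \ref{mono} allows us to symmetrize them.

\begin{lem}\label{type}
For any words $P_1,\dots,P_K$ and any nondecreasing $q\in L^p(0,1)$,
\[
d_q(P_1\cdots P_K)\le4\beta_p\Big(\sum_{j=1}^Kd_q(P_j)^\rho\Big)^{1/\rho}.
\]
\end{lem}

\begin{proof}
Let $U_0,W_1,U_1,\dots,W_K,U_K$ be the Markov chain with uniform marginals and transition operators $P_1,P_1^*,\dots,P_K,P_K^*$. By Lemma \ref{mono},
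\[
d_q(P_1\cdots P_K)\le\|q(U_K)-q(U_0)\|_p .
\]
Both $(U_{j-1},W_j)$ and $(U_j,W_j)$ are distributed as the pair of $P_j$. Hence we may put
\[
m_j=\E(q(U_j)|W_j)=\E(q(U_{j-1})|W_j),
\]
and then
\[
q(U_K)-q(U_0)=\sum_{j=1}^K\big(q(U_j)-m_j\big)-\sum_{j=1}^K\big(q(U_{j-1})-m_j\big).
\]
The terms of the first sum are martingale differences. So are the terms of the second sum when read backwards, since the reversed chain is Markov. Each $j$-th term has norm at most $2\|q(U_j)-q(W_j)\|_p=2d_q(P_j)$, and the lemma follows.
\end{proof}

\begin{thm}\label{T1}
Let $\max(1/2,1/p)<h\le1$, and let $(\mu_t)$ be laws with finite $p$-th moments satisfying (\ref{W}). Then the Markov-quantile process satisfies
\[
\|Y_t-Y_s\|_p\le C_{p,h}A|t-s|^h,\qquad s,t\in[0,1],
\]
where $C_{p,h}$ depends only on $p$ and $h$. In particular, for these exponents every process satisfying (\ref{K}) has a continuous Markov copy satisfying (\ref{K}).
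\end{thm}

\begin{proof}
Fix a finite set $S$, and put
\[
\Lambda=\sup_{0\le s<t\le1}(t-s)^{-h}\,d_{q_s}(P^S_{s,t}).
\]
Since $d_{q_u}(Q_u)=0$, it follows from (\ref{W}) and (\ref{tri}) that $\Lambda\le2A|S|<\infty$.

As $h>1/\rho$, we can choose an integer $K=K(p,h)$ with $4\beta_pK^{1/\rho-h}\le1/2$. Given $s<t$, let $s_j=s+j(t-s)/K$. Replacing $q_s$ by $q_{s_{j-1}}$ with the help of (\ref{tri}), we find
\[
d_{q_s}(P^S_{s_{j-1},s_j})\le(\Lambda K^{-h}+2A)(t-s)^h,\qquad 1\le j\le K.
\]
The product of these $K$ words is $P^S_{s,t}$. Therefore, by Lemma \ref{type},
\[
\Lambda\le4\beta_pK^{1/\rho}(\Lambda K^{-h}+2A)\le\tfrac12\Lambda+8\beta_pK^{1/\rho}A .
\]
For $s<t$ in $S$, the increment of the quantile chain thus has norm at most
\[
d_{q_s}(P^S_{s,t})+\|q_t-q_s\|_p\le(1+16\beta_pK^{1/\rho})A(t-s)^h .
\]
This bound does not depend on $S$, so it passes to weak limits by Fatou's lemma. Since $ph>1$, the process $Y$ has a continuous modification, which is again Markov.
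\end{proof}

\section{Loss of continuity at the exponent $1/2$}

In \cite{PRS}, Proposition 4.2, G.~Pammer, B.~Robinson and W.~Schachermayer gave a martingale in $\R^4$ whose marginals are not those of any continuous Markov process. We construct a process with this property on the line, and with as much H\"older regularity as Theorem \ref{T1} permits.

The idea is as follows. Atoms at distance $\ell$ from each other can be split and regrouped in time $\ell^{1/h}$. Doing so repeatedly forces a continuous Markov copy to perform a random walk, with variance of order $\ell^{2-1/h}$ per unit time. When $h=1/2$ this stays bounded, so a single scale is not enough. We shall show that the variance can be raised again and again by superposing travelling waves of larger and larger size, with no increase of the H\"older constant.

To compute variances we use the balayage of R.~Chacon and J.~Walsh \cite{CW}. To \emph{sweep} a point $u$ by a family $\I$ of disjoint bounded open intervals means the following. If $u\in(a,b)\in\I$, the point moves at random to $a$ or $b$, with mean position $u$. Otherwise it stays where it is. Successive sweeps, with independent randomness, form a martingale. We write $\iota(u)=u$.

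\begin{lem}\label{dual}
Let $(U,U')$ be the pair of $P=Q_{\I_1}\cdots Q_{\I_n}$. Let $V$ be obtained by sweeping $u\in[0,1]$ by $\I_1,\dots,\I_n$ in this order, and put $v(u)=\E(V-u)^2$. Then
\[
\E(U'-U)^2=\int_0^1v(u)\,du .
\]
\end{lem}

\begin{proof}
The primitive of $Q_\I g$ is obtained from the primitive $G$ of $g$ by linear interpolation across the intervals of $\I$. By induction, the primitive of $Pg$ is $u\mapsto\E G(V)$. For $g=\iota$ this gives $\int_0^u(P\iota-\iota)=v(u)/2$. Since $v(1)=0$,
\[
\E(U'-U)^2=2\langle\iota,\iota-P\iota\rangle=-\int_0^1uv'(u)\,du=\int_0^1v(u)\,du .\qedhere
\]
\end{proof}

\begin{defn}
A \emph{pattern of length} $\tau$ consists of nondecreasing maps $\phi_t:\R\to\R$, $0\le t\le\tau$, with
\begin{equation}\label{pat}
\|\phi_t-\phi_s\|_\infty\le|t-s|^{1/2},\qquad\|\phi_t-\iota\|_\infty\le\tfrac12\min(t,\tau-t)^{1/2},
\end{equation}
together with finitely many \emph{marked times} $r_1<\dots<r_n$ and, for each $j$, a locally finite family $\I_j$ of disjoint open \emph{marked intervals}, on each of which $\phi_{r_j}$ is constant. The pattern has \emph{rate} $D$ if, for every $u\in\R$, sweeping $u$ by $\I_1,\dots,\I_n$ gives a point $V$ with $\E(V-u)^2\ge D\tau$.
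\end{defn}

By (\ref{pat}), marked intervals have length at most $\sqrt\tau$. The scaling $c\,\phi_{t/c^2}(u/c)$ multiplies the length of a pattern by $c^2$, and preserves its rate and its number of marked times. Patterns of rate $D$ placed one after another form a pattern of rate $D$.

\begin{lem}\label{wave}
If there is a pattern of rate $D>0$, then there is a pattern of rate $D+\min(D,1)/200$.
\end{lem}

\begin{proof}
1) Put $\varepsilon=\min(1,D^{-1/2})/10$ and $\omega=9D$, and consider the increasing diffeomorphisms
\[
B_t(u)=u+\varepsilon\sin(u-\omega t).
\]
They satisfy
\begin{equation}\label{B}
\|B_t-B_s\|_\infty\le\varepsilon\min(2,\omega|t-s|)\le\varepsilon\sqrt{2\omega|t-s|}\le\tfrac12|t-s|^{1/2}.
\end{equation}
We have $B_t'(u)^{-2}=w(u-\omega t)$, where $w(\theta)=(1+\varepsilon\cos\theta)^{-2}$. The function $w$ satisfies $|w-1|\le3\varepsilon$ and $|w'|\le3\varepsilon$, and its mean is $\bar w=(1-\varepsilon^2)^{-3/2}\ge1+\frac32\varepsilon^2$.

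As in periodic homogenization, we introduce a corrector. By Fourier series, there is a smooth periodic $\gamma$ with
\[
\tfrac D2\gamma''-\omega\gamma'=D(\bar w-w).
\]
Differentiating and evaluating at the extrema of $\gamma''$, we get $|\gamma''|\le3\varepsilon D/\omega=\varepsilon/3$. Put
\[
D_1=D(1+\varepsilon^2)=D+\min(D,1)/100,\qquad G(t,u)=u^2-D_1t+\gamma(u-\omega t).
\]
Then $\partial_u^2G>0$ and, with $w$ and $\gamma''$ evaluated at $u-\omega t$,
\begin{equation}\label{sub}
\partial_tG+\tfrac D2\,w\,\partial_u^2G=-D_1+D\bar w+\tfrac D2(w-1)\gamma''\ge0 .
\end{equation}

2) Let $N$ and $1/\delta$ be large integers. The constants in $O(\cdot)$ below depend only on $D$ and on the number $n$ of marked times of the given pattern. Let $\phi$ be this pattern, scaled to length $\delta$. On each block $[k\delta,(k+1)\delta]\subseteq[0,N]$ put
\[
\psi_t=B_t\circ B_{k\delta}^{-1}\circ\phi_{t-k\delta}\circ B_{k\delta},
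\]
and at time $k\delta+r_j$ mark the intervals $B_{k\delta}^{-1}(I)$, $I\in\I_j$. The maps $\psi_t$ are nondecreasing and are constant on their marked intervals, and $\psi_t=B_t$ at the endpoints of the blocks. Add two blocks $[-1,0]$ and $[N,N+1]$, on which $\psi$ is interpolated linearly to $\psi_{-1}=\psi_{N+1}=\iota$.

On the $k$-th block, $B_t\circ B_{k\delta}^{-1}$ has Lipschitz constant $1+O(\delta)$ in space and $\varepsilon\omega$ in time. Hence, by (\ref{pat}), there is $\lambda\ge1$ with $\lambda=1+O(\sqrt\delta)$ such that
\[
\|\psi_t-\psi_s\|_\infty\le\lambda|t-s|^{1/2},\qquad\|\psi_t-\psi_e\|_\infty\le\tfrac\lambda2|t-e|^{1/2}
\]
whenever $s,t$ lie in one block and $e$ is an endpoint of that block. These bounds also hold on the two added blocks. For any two endpoints $e,e'$ of blocks, (\ref{B}) and $\|B_t-\iota\|_\infty\le\varepsilon$ give $\|\psi_e-\psi_{e'}\|_\infty\le\frac12|e-e'|^{1/2}$. If $s$ and $t$ lie in different blocks, we cut $[s,t]$ into three pieces at endpoints of blocks and obtain
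\[
\|\psi_t-\psi_s\|_\infty\le\tfrac{\sqrt3}2\lambda|t-s|^{1/2}\le\lambda|t-s|^{1/2}.
\]
Moreover, for small $\delta$ we have $\|\psi_t-\iota\|_\infty\le\frac12\min(1,t+1,N+1-t)$. After shifting time and slowing it down by the factor $\lambda^2$, we therefore have a pattern of length $\lambda^2(N+2)$.

3) Start from $V_0=u$, and let $V_k$ be the position after the sweeps of $[0,k\delta]$. This is a martingale with $|V_{k+1}-V_k|=O(\sqrt\delta)$. During the $k$-th block, the image under $B_{k\delta}$ of the swept point has the same possible paths as the point $B_{k\delta}(V_k)$ swept according to $\phi$. By the mean value theorem, the probabilities of corresponding steps differ by a factor $1+O(\sqrt\delta)$, and there are at most $n$ steps. Hence
\[
\E\big[(B_{k\delta}(V_{k+1})-B_{k\delta}(V_k))^2\,\big|\,V_k\big]\ge D\delta-O(\delta^{3/2}),
\]
and so
\[
\E\big[(V_{k+1}-V_k)^2\,\big|\,V_k\big]\ge D\delta\,w(V_k-\omega k\delta)-O(\delta^{3/2}).
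\]
The derivatives of $G$ of orders two and three are bounded. Taylor's formula, the positivity of $\partial_u^2G$ and (\ref{sub}) now give
\[
\E\,G\big((k+1)\delta,V_{k+1}\big)\ge\E\,G(k\delta,V_k)-O(\delta^{3/2}).
\]
Summing over $k$, we obtain, uniformly in $u$,
\[
\E(V_{N/\delta}-u)^2=\E V_{N/\delta}^2-u^2\ge D_1N-2\|\gamma\|_\infty-O(N\sqrt\delta).
\]
Divided by $\lambda^2(N+2)$, the right-hand side tends to $D_1$ as $N\to\infty$ and $\delta\to0$. Thus every rate below $D_1$ is attained.
\end{proof}

\begin{prop}\label{mix}
For every $\tau>0$ there is a pattern of length $\tau$ with the following property. If its marked intervals are intersected with $(0,1)$, then the pair of the resulting word $Q_{\I_1}Q_{\I_2}\cdots$ satisfies $\|U'-U\|_2\ge1/11$.
\end{prop}

\begin{proof}
Put $\phi_0=\phi_2=\phi_4=\iota$, $\phi_1(u)=\lfloor u\rfloor+\frac12$ and $\phi_3(u)=\lfloor u+\frac12\rfloor$, and interpolate linearly in time. Mark the intervals $(i,i+1)$ at time $1$ and $(i-\frac12,i+\frac12)$ at time $3$, for $i\in\mathbb Z$. The second sweep always has variance $1/4$, so this is a pattern of rate $1/16$. By Lemma \ref{wave}, there are patterns of arbitrarily large rate.

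Take one of rate $1/\tau$, with $n$ marked times. Scale it to length $\delta=\tau/k$, where $k$ is so large that $n\sqrt\delta<1/10$, and repeat it $k$ times. Sweep a point $u\in[0.4,0.6]$ by the intersected intervals, and let $V_i$ be its position after $i$ repetitions. If $V_i\in[0.1,0.9]$, the intersection has no effect on the next repetition, which therefore has variance at least $1/k$.

Let $\alpha$ be the probability that $V_0,\dots,V_k$ all lie in $[0.1,0.9]$. Then $v(u)\ge\alpha$, while Kolmogorov's maximal inequality gives $v(u)\ge0.09(1-\alpha)$. Hence $v(u)\ge0.045$. By Lemma \ref{dual}, $\E(U'-U)^2\ge0.009>1/121$.
\end{proof}

\begin{thm}\label{T2}
There is a bounded process with $|X_t-X_s|\le|t-s|^{1/2}$ for all $s,t\in[0,1]$ which has no continuous Markov copy. Whenever $1/p<h\le1/2$, this process satisfies (\ref{K}), and none of its Markov copies satisfies (\ref{K}) with any constant $A$.
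\end{thm}

\begin{proof}
For $m\ge0$ let $t_m=1-2^{-m}$ and $s_m=(t_m+t_{m+1})/2$. Place on $[s_m,t_{m+1}]$ a pattern $\phi^m$ given by Proposition \ref{mix}, and restrict it to $u\in(0,1)$. Let $S_m$ consist of $s_m$, $t_{m+1}$ and the marked times. Choose a finite partition of $(0,1)$ into intervals of length at most $2^{-m}$, whose endpoints include those of all the marked intervals of $\phi^m$. Let $\Pi_m$ be the averaging over this partition, and define
\[
q_r=\Pi_m\phi^m_r\quad(r\in S_m),\qquad q_0=\Pi_0\iota,\qquad q_1=\iota .
\]
We call these times nodes, and interpolate $q_t$ linearly between consecutive nodes. Step functions are taken to be left continuous.

For $r,r'\in S_m$ we have $\|q_r-q_{r'}\|_\infty\le|r-r'|^{1/2}$ and $\|q_r-\iota\|_\infty\le2\cdot2^{-m/2}$. Every later node is at distance at least $2^{-m-3}$ from $S_m$, and $0$ is at distance $1/4$ from the other nodes. Hence $r\mapsto q_r$ is $\frac12$-H\"older in the supremum norm on the set of nodes. Linear interpolation multiplies the constant by at most $3$. Thus a positive multiple of $X_t=q_t(U)$ satisfies the required bound, and it suffices to show that $X$ has no continuous Markov copy.

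Suppose that $Y$ is one. Between consecutive nodes $r<r'$, the paths of $X$ form finitely many line segments. Since $q_r$ and $q_{r'}$ are nondecreasing, distinct segments do not meet at times in $(r,r')$. Almost surely, $Y$ lies on the union of the segments at all rational times of $(r,r')$, so by continuity it follows a single segment. The probability of each segment is fixed by the marginal at time $(r+r')/2$. Therefore $(Y_r,Y_{r'})$ is the quantile coupling, and by the Markov property $(Y_r)_{r\in S_m}$ is the quantile chain on $S_m$.

If $\I$ is the family marked at time $r$, then $q_r$ is constant on its intervals, so $Q_r=Q_rQ_\I$. Hence $P^{S_m}_{s_m,t_{m+1}}$ is obtained from the word of Proposition \ref{mix} by insertions. Also $q_{s_m}=q_{t_{m+1}}=\Pi_m\iota$. Lemma \ref{mono} and (\ref{tri}), both with $p=2$, give
\[
\|Y_{t_{m+1}}-Y_{s_m}\|_2\ge\tfrac1{11}-2^{1-m}.
\]
This is impossible for large $m$, because $Y$ is bounded and continuous at $t=1$. The last assertion follows from Kolmogorov's continuity criterion.
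\end{proof}

Below the critical exponent there is a simpler example, in which allowing jumps does not help.

\begin{example}\label{Ex}
Let $0<h<1/2$. Choose integers $n_k\ge2$ with $|n_{k+1}-n_k|=1$ and $n_k/\sqrt k\to1$. Then $\sum n_k^{-1/h}<\infty=\sum n_k^{-2}$. Let $0=t_0<t_1<\cdots$ tend to $1$, with $t_{k+1}-t_k$ proportional to $n_k^{-1/h}$. Put $X_{t_k}=(\lceil n_kU\rceil-\frac12)/n_k$ and $X_1=U$, and interpolate linearly. Since $|X_{t_k}-U|\le1/(2n_k)$, we have $|X_t-X_s|\le C|t-s|^h$ for a constant $C$. We claim that no Markov copy $Y$ is continuous in probability, and that none satisfies (\ref{C}) with any positive exponent.

Fix $l$. The variables $g_k=\E(Y_{t_l}-\frac12\,|\,Y_{t_k})$, $k\le l$, form a centred martingale. Let $G_k(u)$ be the integral over $(0,u)$ of the quantile function of $g_k$. Then $G_k\ge G_{k+1}$ by the convex order, and $G_k$ is affine between consecutive multiples of $1/n_k$. Put $F(u)=u(1-u)$. At multiples of $1/n_l$ we have $G_l=-F/2$. Because $|n_{k+1}-n_k|=1$, the linear interpolation of $F$ on the grid of step $1/n_{k+1}$ equals $(1-n_{k+1}^{-2})F$ at multiples of $1/n_k$. By backward induction, $G_k\ge-\frac12F\prod_{j=k+1}^l(1-n_j^{-2})$ at these points. Consequently
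\[
\E|g_k|=-2\min G_k\le\frac14\prod_{j=k+1}^l(1-n_j^{-2})\longrightarrow0\qquad(l\to\infty).
\]
It follows that $\lim_k\lim_l\|\E(Y_{t_l}|Y_{t_k})-Y_{t_k}\|_1=1/4$, which proves the claim.
\end{example}

\section{Markov copies of processes with conditional increment controls}

We turn to (\ref{C}), which is called the conditional increment control by X.~Liu and G.~Xi \cite{LX}. For $A=0$, a Markov copy satisfying it is provided by the theorem of H.~Kellerer \cite{Kel}. For It\^o processes, I.~Gy\"ongy \cite{Gyo} and G.~Brunick and S.~Shreve \cite{BS} reproduced the marginals by a solution of a stochastic differential equation. There the drift is absolutely continuous in time, as it is for $h=1$. The case $h=1$ follows from Kellerer's method, in the form with increasing kernels found in \cite{BJ1}, and we include it for completeness. The main result of this section is that it is the only positive case.

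A transition operator is \emph{increasing} if it preserves the class of bounded nondecreasing functions, up to null sets. We use the following fact from \cite{Kel}; see also \cite{BHS}. If $\nu$ precedes $\mu$ in the convex order, then there is a martingale kernel $(k_x)$ carrying $\nu$ to $\mu$ such that $W_1(k_x,k_y)\le|x-y|$ for $x,y$ in a set of full $\nu$-measure. Here $W_1$ is the $L^1$ Wasserstein distance. As the means of $k_x$ and $k_y$ are $x$ and $y$, these laws are stochastically ordered, so the kernel is increasing.

\begin{prop}\label{lip}
If $X$ satisfies (\ref{C}) with $h=1$, then it has a Markov copy satisfying (\ref{C}) with the same $p$, $h$ and $A$.
\end{prop}

\begin{proof}
Let $s<t$ be consecutive points of a finite set $S$, and let $\nu$ be the law of $\E(X_t|\F_s)$. Pass from $\mu_s$ to $\nu$ by the quantile coupling, and then to $\mu_t$ by an increasing martingale kernel. This transition is increasing. By the minimality of the quantile coupling, its conditional mean displacement has $L^p$ norm at most $A(t-s)$. By the tower property and the triangle inequality, the resulting Markov chain satisfies (\ref{C}) for all $s<t$ in $S$. Denote its transition operators by $R^S_{s,t}:L^2(\mu_t)\to L^2(\mu_s)$.

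If $g$ is bounded and nondecreasing, the functions $R^S_{s,t}g$, as $S$ varies, form a relatively compact subset of $L^2(\mu_s)$ by Helly's theorem. Such $g$ span a dense subspace and the operators are contractions, so the same holds for every $g$. By Tychonoff's theorem, along a subnet of the finite sets ordered by inclusion, each $R^S_{s,t}$ converges strongly to some $R_{s,t}$. The limits are positive, preserve constants and integrals, and satisfy $R_{s,u}R_{u,t}=R_{s,t}$. By Kolmogorov's extension theorem they define a Markov copy $Y$. The inequalities
\[
|\E[f(Y_s)(Y_t-Y_s)]|\le A(t-s)\|f(Y_s)\|_{p/(p-1)},
\]
for bounded continuous $f$, pass to the limit because the marginals are fixed and integrable. They are equivalent to (\ref{C}) for $Y$.
\end{proof}

For $h<1$ we shall construct a martingale whose upper and lower halves change places many times, whereas in the Markov martingale with the same marginals they mostly do not. A drift towards the median then cancels for the former and accumulates for the latter.

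Fix $n\ge1$, and put $N=2K$ particles on the sites $1,\dots,N$ of $\mathbb Z$. A \emph{move} takes one particle one site to the right. In a \emph{pass}, the leftmost particle makes $N$ consecutive moves and becomes the rightmost one. A \emph{round} consists of $K$ passes, and exchanges the two halves of the group. Perform $n$ rounds, and let $\xi_k$ be the site of a uniformly chosen particle after $k$ moves. Round $j$ ends at move $k_j=jKN$, with the sites $jK+1,\dots,jK+N$ occupied. Put $\sigma_j(i)=1$ for $i>(j+1)K$, and $\sigma_j(i)=-1$ for $0\le i\le(j+1)K$. Then
\begin{equation}\label{alt}
\sigma_j(\xi_{k_j})=(-1)^j\sigma_0(\xi_0).
\end{equation}

For $0<\kappa<1$, let $\xi^\kappa$ be the following perturbation of $\xi$. Each move of the chosen particle \emph{fails}, independently, with probability $\kappa/(1+\kappa)$. On failure, the particle goes one site to the left instead, and skips all its later moves. For a random sequence $\eta$ with finitely many values, we write $\hat\eta$ for the Markov chain with the same laws of consecutive pairs.

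\begin{lem}\label{cat}
For every $n$, one can choose $K$ and $\kappa$ so that the probability that some move fails is less than $n^{-p}$, and
\begin{equation}\label{stay}
\E\Big[1_{\{\hat\xi^\kappa_0>K\}}\,\sigma_j\big(\hat\xi^\kappa_{k_j}\big)\Big]>\frac13,\qquad1\le j\le n .
\end{equation}
\end{lem}

\begin{proof}
The support of $(\xi_{k-1},\xi_k)$ consists of points of the diagonal and one point $(i,i+1)$. This pair is therefore a quantile coupling, and $\hat\xi$ is a quantile chain. Take $q(u)=\lceil Nu\rceil/N$, and form $d_q$ with the $L^2$ norm. At any time, at most one site holds two particles and the others hold at most one. So each averaging $Q_k$ of the chain satisfies $d_q(Q_k)^2\le N^{-3}$. By Lemma \ref{type},
\[
d_q(Q_1\cdots Q_{k_j})^2\le16\,nKN\cdot N^{-3}=8n/N .
\]
Hence the pair of this word satisfies $U'-U\to0$ in probability as $K\to\infty$, and
\[
\E\big[1_{\{\hat\xi_0>K\}}\sigma_j(\hat\xi_{k_j})\big]=\E\big[1_{\{U>1/2\}}\operatorname{sgn}(U'-\tfrac12)\big]\longrightarrow\tfrac12 .
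\]
Fix a large $K$. As $\kappa\to0$, the probability of a failure tends to zero, so the pair laws of $\xi^\kappa$ tend to those of $\xi$. Since the state space and the number of steps are finite, $\hat\xi^\kappa$ tends to $\hat\xi$ in law.
\end{proof}

\begin{prop}\label{stage}
Let $1/p<h<1$, let $m\ge1$ and $a<b$, and let $Z$ take finitely many values. Using randomness independent of the past, one can construct $X_t=Z+M_t+J_t$, $t\in[a,b]$, with the following properties.

1) $M$ is a c\`adl\`ag martingale and $J$ is continuous and adapted. Moreover $M_a=J_a=0$, $|M|+|J|\le2^{-m}$, and $X_b$ takes finitely many values.

2) $\|J_t-J_s\|_p\le2|t-s|^h$ for all $s,t\in[a,b]$.

3) No Markov copy of $X$ satisfies (\ref{C}) on $[a,b]$ with $A=m$.
\end{prop}

\begin{proof}
Choose $n$ with $n^{1-h}>6m$, and then $K$ and $\kappa$ by Lemma \ref{cat}. Let $z$ be the largest value of $Z$, and let $\pi=\Pp(Z=z)>0$. Give the site $i$ the position
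\[
x(i)=\alpha-\beta\kappa^i,\qquad0\le i\le N+nK,
\]
where $\alpha$ is determined by $\E x(\xi_0)=z$. We take $\beta>0$ so small that all these positions are within $2^{-m-1}$ of $z$ and exceed the other values of $Z$. Regard those other values, in increasing order, as the positions $x(i)$ of negative sites, on which we set $\sigma_j=0$. For small $\varepsilon>0$, the functions
\[
x_j=x-\varepsilon(\sigma_1+\dots+\sigma_j),\qquad0\le j\le n,
\]
are strictly increasing. Define $\tau$ by $\tau^h=\pi^{1/p}\varepsilon$. From now on only $\varepsilon$ varies.

On $\{Z<z\}$ the process $X$ is constant. On $\{Z=z\}$ it jumps to $x(\xi_0)$ at time $a'=(a+b)/2$, and then follows the chosen particle through a sequence of adjacent time windows. Round $j$ occupies $KN$ \emph{move windows} of length $\tau^2$, followed by one \emph{drift window} of length $\tau$.

During the move windows of round $j$, the sites have positions $x_{j-1}$. If the chosen particle is due to move and has not failed before, it jumps in the middle of the window to one of the two neighbouring sites, with mean displacement zero. A jump to the left counts as a failure. By the form of $x$, its probability tends to $\kappa/(1+\kappa)$ as $\varepsilon\to0$. During the drift window, the particle keeps its site, and the positions change linearly from $x_{j-1}$ to $x_j$. The last window ends at a time $b'$, after which $X$ is constant. For small $\varepsilon$ we have $b'-a'\le2n\tau$ and $b'<b$.

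1) Let $M$ be the sum of the jumps, and let $J$ be the total displacement in the drift windows. Then $|J|\le n\varepsilon$ and $|M|\le2^{-m-1}+2n\varepsilon$, so the first property holds for small $\varepsilon$.

2) If no move fails, then by (\ref{alt}) the displacements in successive drift windows alternate in sign, and
\[
|J_t-J_s|\le\varepsilon\min(1,|t-s|/\tau).
\]
In all cases $n$ times this bound holds, and $J=0$ on $\{Z<z\}$. For small $\varepsilon$, the probability of a failure given $Z=z$ is less than $n^{-p}$. Therefore
\[
\|J_t-J_s\|_p\le(2\pi)^{1/p}\varepsilon\min(1,|t-s|/\tau)\le2|t-s|^h .
\]

3) Let $\eta_l^\varepsilon$ be the site of $X$ at the end of the $l$-th window, with $l=0$ corresponding to time $a'$. The support of this sequence does not depend on small $\varepsilon$. As $\varepsilon\to0$, it converges in law to a sequence $\eta$ with the same support. On $\{Z=z\}$, the sequence $\eta$ is $\xi^\kappa$ with one repeated term for each drift window.

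Suppose that, along a sequence $\varepsilon\to0$, there are Markov copies $Y$ satisfying (\ref{C}) with $A=m$. Let $\zeta_l$ be the site of $Y$ at the end of the $l$-th window, and let $\Delta_l$ be the increment of $Y$ over that window. Then $\zeta$ is a Markov chain, and
\begin{equation}\label{small}
\|\E(\Delta_l|\zeta_{l-1})\|_p=
\begin{cases}
O(\varepsilon^2)&\text{in a move window},\\
O(\varepsilon)&\text{in a drift window}.
\end{cases}
\end{equation}

We first show that $\zeta\to\hat\eta$ in law. By (\ref{small}), any limit $(\chi,\chi')$ in law of $(\zeta_{l-1},\zeta_l)$ satisfies $\E(x(\chi')|\chi)=x(\chi)$, and it has the marginals of $(\eta_{l-1},\eta_l)$. Consider a window with a move from site $i$, and a site $k\ne i$. The function $|\cdot-x(k)|$ is affine on $[x(i-1),x(i+1)]$, so the marginals give
\[
\E|x(\chi')-x(k)|=\E|x(\chi)-x(k)| .
\]
Equality in the conditional Jensen inequality forces $\chi'=k$ on $\{\chi=k\}$. The transition from the one remaining site $i$ is then determined by the marginals. In a drift window the same argument applies to every $k$. Thus $(\chi,\chi')$ has the law of $(\eta_{l-1},\eta_l)$, as required.

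It follows that $f_l(i)=\Pp(\zeta_0>K\,|\,\zeta_l=i)$ converges, on the support of $\eta_l$, to
\[
\hat f_l(i)=\Pp(\hat\eta_0>K\,|\,\hat\eta_l=i).
\]
Each $\hat f_l$ is nondecreasing on this support. This is clear for $l=0$. A move from $i$ only replaces the values at $i-1$ and $i+1$ by convex combinations of their old values with the value at $i$, a previously empty site receiving the value at $i$. This preserves monotonicity.

By the Markov property and (\ref{small}),
\begin{equation}\label{sum}
\E\big[1_{\{\zeta_0>K\}}(Y_{b'}-Y_{a'})\big]=\sum_l\E\big[f_{l-1}(\zeta_{l-1})\Delta_l\big]
=\sum_{l\ \mathrm{drift}}\E\big[\hat f_{l-1}(\zeta_{l-1})\Delta_l\big]+o(\varepsilon).
\end{equation}
Let $l$ be the drift window of round $j$. Then $\Delta_l=x_j(\zeta_l)-x_{j-1}(\zeta_{l-1})$, and $\zeta_l$ has the same law as $\zeta_{l-1}$. Since $\hat f_{l-1}$ and $x_j$ are nondecreasing, the rearrangement inequality gives
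\[
\E\big[\hat f_{l-1}(\zeta_{l-1})x_j(\zeta_l)\big]\le\E\big[\hat f_{l-1}(\zeta_{l-1})x_j(\zeta_{l-1})\big].
\]
Hence, by (\ref{stay}), for small $\varepsilon$,
\[
\E\big[\hat f_{l-1}(\zeta_{l-1})\Delta_l\big]\le-\varepsilon\,\E\big[\hat f_{l-1}(\zeta_{l-1})\sigma_j(\zeta_{l-1})\big]\le-\pi\varepsilon/3 .
\]
So (\ref{sum}) is at most $-n\pi\varepsilon/3+o(\varepsilon)$. On the other hand, by H\"older's inequality and (\ref{C}), its absolute value is at most
\[
\pi^{1-1/p}\,m(2n\tau)^h\le2mn^h\pi\varepsilon .
\]
Letting $\varepsilon\to0$ gives $n^{1-h}\le6m$, contrary to the choice of $n$. Thus the third property also holds for all small $\varepsilon$.
\end{proof}

\begin{thm}\label{T3}
Let $1<p<\infty$ and $1/p<h\le1$. Every process satisfying (\ref{C}) has a Markov copy satisfying (\ref{C}), with the same $p$ and $h$ and some constant $A$, if and only if $h=1$. For $h<1$ there is a counterexample of the form $X=M+J$, where $M$ is a bounded c\`adl\`ag martingale and $J$ is a bounded continuous adapted process satisfying (\ref{K}).
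\end{thm}

\begin{proof}
The case $h=1$ is Proposition \ref{lip}. Let $h<1$, $t_m=1-2^{-m}$ and $X_0=0$. For $m=1,2,\dots$, apply Proposition \ref{stage} on $[t_{m-1},t_m]$ with $Z=X_{t_{m-1}}$. Add up the martingale parts to form $M$, and the continuous parts to form $J$. Both series converge uniformly, so $M$ is a bounded c\`adl\`ag martingale on $[0,1]$, and $J$ is bounded and continuous.

An interval $[s,t]$ meets at most two of the intervals $(t_{m-1},t_m)$ without containing them, and the lengths of those which it contains decrease geometrically. Therefore
\[
\|J_t-J_s\|_p\le2\Big(2+\frac1{1-2^{-h}}\Big)|t-s|^h,
\]
and $X=M+J$ satisfies (\ref{C}). A Markov copy satisfying (\ref{C}) with a constant $A$ would contradict Proposition \ref{stage} on $[t_{m-1},t_m]$ for any $m\ge A$.
\end{proof}

\begin{rem*}
For $\max(1/2,1/p)<h<1$, each of $M$ and $J$ has a Markov copy of its own kind, by Kellerer's theorem and Theorem \ref{T1}, although their sum has none satisfying (\ref{C}). We do not know whether, for $1/2\le h<1$, condition (\ref{C}) can always be retained with some smaller positive exponent in place of $h$. For $h<1/2$ it cannot, by Example \ref{Ex}.
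\end{rem*}

\end{document}
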